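\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bon}{\beta_{\mathrm{Bon}}}
\newcommand{\bh}{\beta_{\mathrm{BH}}}

\title{A short proof of the guarantees for object detection under the linear subspace model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating many objects in one noisy image is a multiple testing problem in which the tested locations depend on the data. For objects in a known linear subspace and stationary ergodic Gaussian noise, Eldar et al.\ showed that a greedy algorithm has power tending to one and asymptotically controls the family-wise error rate or the false discovery rate. We give a short proof of both results. It uses Bessel's inequality, Markov's inequality, a comparison of volumes, and the mean ergodic theorem. It needs no estimate for maxima of Gaussian fields, and it applies to any stationary ergodic noise of finite variance.
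\end{abstract}

\section{Introduction}

Many imaging tasks begin by locating an unknown number of small objects in a large noisy image. Particle picking in cryo-electron microscopy is a standard example. One wants to find all the objects while bounding the family-wise error rate (FWER) or the false discovery rate (FDR)~\cite{BH}. The classical bounds do not apply directly, because the same image is used to select the locations and to test them.

Schwartzman, Gavrilov and Adler~\cite{SGA} obtained asymptotic guarantees for positive unimodal objects on the line, and Cheng and Schwartzman~\cite{CS} treated higher dimensions. Eldar, Mor Waknin, Davenport, Bendory, Schwartzman and Shkolnisky~\cite{E} allowed arbitrary objects from a known subspace, and required detections to be close to the centers. Their main results, \cite[Theorems 2.2 and 2.3]{E}, are our subject. Their proof splits the score into signal, noise and mixed terms, bounds the noise by the Borell--TIS inequality, and runs an induction on failure probabilities. For the FDR, it uses subsequences to bound the random threshold by a convergent sequence, and then applies Jensen's inequality, Egorov's theorem, and the continuity of the law of the noise maximum.

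The closest later work is by Mor Waknin and Shkolnisky~\cite{MS}, who study rotated templates in Gaussian noise. They justify a sharper test value, give non-asymptotic bounds, and need only logarithmic growth of the signal energy. Their analysis uses an absolute continuity theorem for the noise maximum and a tail bound for it \cite[Theorem 3.2 and (18)]{MS}. Our comparison with~\cite{MS} rests on the statements in its main text; we have not consulted the supplement containing its proofs.

In this paper, we prove the two theorems of~\cite{E} from three short claims. First, by Bessel's inequality, the largest noise score is at most the total energy of the noise. A first moment therefore replaces the Gaussian tail bounds. Second, the square root of the score is a seminorm, and near an object the clean score is largest at the center. Two triangle inequalities then show that the objects are selected before anything else, and no mixed term appears. Third, false detections are centers of disjoint cubes on which the local noise maximum is large. Their number is thus bounded by a volume. The expectation of this volume controls the FWER, and its ergodic limit controls the FDR. The limit of the random threshold is never studied.

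The plan of showing that objects come first, and then comparing false detections with noise maxima, is from~\cite{E}. A bound on the FWER by the nominal level plus a single noise term appears in \cite[Proposition 3.5]{MS}. Our last step for the FDR is the Glivenko--Cantelli argument of Storey, Taylor and Siegmund~\cite{STS}, in the one-sided form used by Armstrong \cite[Lemma S1]{Arm}.

Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses extensions. The proof occupies Appendices~\ref{app:aux}--\ref{app:fdr}. Appendix~\ref{app:conv} checks that our formulation contains that of~\cite{E}.

\section{Theory}\label{sec:theory}

\subsection{Problem setup}

Let $C(t,\ell)=\{s\in\R^d:\norm{s-t}_\infty<\ell/2\}$ be the open cube with center $t$ and side $\ell$. Fix orthonormal real functions $\psi_1,\dots,\psi_M\in L^2(\R^d)$ supported in $C(0,B)$. The data are $y=x+z$, where
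\[
x=\sum_{i=1}^N x_i,\qquad x_i(t)=\sum_{j=1}^M a_{ij}\psi_j(t-\tau_i).
\]
The number $N\ge1$, the vectors $a_i=(a_{ij})_{j=1}^M$ and the centers $\tau_i\in\overline{C(0,L)}$ are deterministic, unknown, and depend on $L$. The noise $z$ is a fixed, jointly measurable, centered, stationary and ergodic field on $\R^d$, with $\sigma^2=\E[z(0)^2]<\infty$. In~\cite{E} it is also Gaussian.

We search $\overline{C(0,L)}$ and take convolutions over full windows $C(t,B)$, so that the filtered noise is stationary. This convention is used in the proofs of~\cite{E} and is explicit in~\cite{MS}. Appendix~\ref{app:boundary} covers the alternatives.

\subsection{Algorithm's outline}

For a locally square integrable function $f$, define the continuous score map
\[
S^f=\sum_{j=1}^M(f*\tilde\psi_j)^2,\qquad (f*\tilde\psi_j)(t)=\int f(s)\psi_j(s-t)\,ds.
\]
Fix an accuracy $\delta>0$ and a level $\alpha\in(0,1)$, and put
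\[
r=2B+\delta,\qquad h=r/2,\qquad M_L=\lceil (L/h)^d\rceil .
\]
The tests are calibrated by
\[
\tilde z=M\max_{1\le j\le M}(z*\tilde\psi_j)^2,\qquad
Y(s)=\max_{\overline{C(s,h)}}\tilde z,\qquad
p(u)=\PP[Y(0)\ge u].
\]
Note that $S^z\le\tilde z\le MS^z$. The algorithm of~\cite{E} has four steps.
\begin{enumerate}
\item Form $S^y$ on $\overline{C(0,L)}$.
\item Choose a maximizer $t$ of $S^y$ in what remains of $\overline{C(0,L)}$, erase $C(t,r)$, and repeat until nothing remains. Ties are broken by any measurable rule. The chosen points $t_1,t_2,\dots$ form the candidate set $T$. They are at least $h$ apart in $\norm{\cdot}_\infty$.
\item Give each $t\in T$ the test value $p(S^y(t))$, and let $T_\beta=\{t\in T:p(S^y(t))\le\beta\}$.
\item Report $T_\beta$, where $\beta$ is the Bonferroni or the Benjamini--Hochberg cutoff,
\[
\bon=\frac{\alpha}{M_L},\qquad \bh=\frac{k\alpha}{M_L},\qquad
k=\max\{i\ge0:\#T_{i\alpha/M_L}\ge i\}.
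\]
\end{enumerate}
In~\cite{E}, step~4 is written with thresholds $u_{\mathrm{Bon}}$ and $u_{\mathrm{BH}}$ on the score. The reported sets are the same (Appendix~\ref{app:thresholds}).

\subsection{Theoretical guarantees}

A point of $T_\beta$ is a \emph{false detection} if it lies in none of the cubes $C(\tau_i,\delta)$. With $V(\beta)$ the number of false detections, set
\begin{gather*}
\mathrm{FWER}(\beta)=\PP[V(\beta)\ge1],\qquad
\mathrm{FDR}(\beta)=\E\left[\frac{V(\beta)}{\max\{\#T_\beta,1\}}\right],\\
\mathrm{Power}(\beta)=\frac1N\sum_{i=1}^N\PP[T_\beta\cap C(\tau_i,\delta)\ne\emptyset].
\end{gather*}
The following definition and assumptions are those of~\cite{E}.

\begin{definition}[Localization property]\label{def:loc}
The accuracy $\delta$ has the localization property if there are a constant $\rho>0$, independent of $L$, and points $q_i\in C(\tau_i,\delta)$, such that
\[
S^x(q_i)-S^x(t)\ge\rho\norm{a_i}^2
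\]
whenever $1\le i\le N$ and $t\in\overline{C(0,L)}$ lies outside $\bigcup_{j<i}C(\tau_j,2B)\cup\bigcup_{j\ge i}C(\tau_j,\delta)$.
\end{definition}

\begin{assumptions}
The accuracy $\delta$ has the localization property, and:
\begin{enumerate}
\item $\norm{\tau_i-\tau_j}_\infty>B+\frac32\delta$ for $i\ne j$;
\item every center is at distance at least $B/2$ from the boundary of $\overline{C(0,L)}$;
\item $NB^d/L^d\to A\in(0,1)$ as $L\to\infty$;
\item $a_L^2/L^d\to\infty$ as $L\to\infty$, where $a_L=\min_i\norm{a_i}$.
\end{enumerate}
\end{assumptions}

\begin{theorem}\label{thm:fwer}
Under these assumptions,
\[
\lim_{L\to\infty}\mathrm{Power}(\bon)=1,\qquad
\limsup_{L\to\infty}\mathrm{FWER}(\bon)\le\alpha.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:fwer}.
\end{proof}

\begin{theorem}\label{thm:fdr}
Under the same assumptions,
\[
\lim_{L\to\infty}\mathrm{Power}(\bh)=1,\qquad
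\limsup_{L\to\infty}\mathrm{FDR}(\bh)\le\alpha.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:fdr}.
\end{proof}

\section{Discussion and future research}\label{sec:discussion}

The proof also yields two refinements of the kind obtained in~\cite{MS}. First, the formula for $\tilde z$ matters only through $S^z\le\tilde z\le MS^z$. Both theorems therefore hold for the sharper test value in which $S^z$ replaces $\tilde z$.

Second, for Gaussian noise with $\sigma>0$, Assumption~4 can be weakened to $a_L^2/\log L\to\infty$. If $Q$ is the average of $z^2$ over a cube of side $1+B$, Jensen's inequality gives $\E[e^{Q/(4\sigma^2)}]\le\E[e^{z(0)^2/(4\sigma^2)}]=\sqrt2$. Covering $\overline{C(0,\ell)}$ by unit cubes and using~\eqref{eq:bessel}, we can replace the right side of~\eqref{eq:markov} by
\[
\sqrt2\,\lceil\ell\rceil^d\exp\left(-\frac{u}{4\sigma^2(1+B)^d}\right).
\]
This proves Claim~\ref{cl:noise} under the weaker condition, and Assumption~4 is used nowhere else.

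We have assumed that the law of the noise is known. It would be useful to have an equally short analysis when $p$ is estimated from the image.

\begin{appendices}

\section{Auxiliary claims}\label{app:aux}

Decreasing $\rho$ preserves Definition~\ref{def:loc}, so we take $\rho\le1$. Write $|f|_t=\sqrt{S^f(t)}$. This is the Euclidean norm of a linear function of $f$, so it satisfies the triangle inequality. The functions $\psi_j(\cdot-t)$ are orthonormal in $L^2(C(t,B))$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
S^f(t)\le\int_{C(t,B)}f^2 .
\end{equation}
Let $E_L$ be the event that $|z|_t<\rho a_L/4$ for all $t\in\overline{C(0,L)}$.

\begin{claim}[The noise is small]\label{cl:noise}
As $L\to\infty$, we have $\PP[E_L]\to1$ and $M_L\,p(a_L^2/4)\to0$.
\end{claim}
\begin{proof}
By~\eqref{eq:bessel} and Markov's inequality, for all $\ell,u>0$,
\begin{equation}\label{eq:markov}
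\PP\Big[\max_{\overline{C(0,\ell)}}S^z\ge u\Big]
\le\PP\Big[\int_{C(0,\ell+B)}z^2\ge u\Big]
\le\frac{\sigma^2(\ell+B)^d}{u}.
\end{equation}
Taking $\ell=L$ gives $\PP[E_L^c]=O(L^d/a_L^2)$. Taking $\ell=h$ and using $\tilde z\le MS^z$ gives $M_L\,p(a_L^2/4)=O(L^d/a_L^2)$. Both tend to zero by Assumption~4.
\end{proof}

\begin{claim}[Objects come before noise]\label{cl:greedy}
On $E_L$, the first $N$ candidates lie one in each cube $C(\tau_i,\delta)$ and have scores at least $a_L^2/4$. Every later candidate $t$ has $S^y(t)=S^z(t)$.
\end{claim}
\begin{proof}
By Assumption~1, a point $t\in C(\tau_j,\delta)$ is more than $B+\delta$ away from every other center. For such $t$:
\begin{itemize}
\item[(a)] $x=x_j$ on $C(t,B)$. Hence $|x|_t\le\norm{a_j}$ by~\eqref{eq:bessel}, and $|x|_{\tau_j}=\norm{a_j}$ by orthonormality.
\item[(b)] The cube $C(t,r)$, of radius $B+\delta/2$, contains $C(\tau_j,2B)$ and no center other than $\tau_j$.
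\end{itemize}

We argue by induction. Suppose that the first $n$ candidates, $0\le n<N$, lie in the $\delta$-cubes of $n$ distinct objects, and call these objects found. Let $i$ be the least index of an object not yet found. By~(b), $\tau_i$ has not been erased. So the next candidate $t$ exists, and
\[
|y|_t\ge|y|_{\tau_i}\ge|x|_{\tau_i}-|z|_{\tau_i}>(1-\rho/4)\norm{a_i}\ge a_L/2 .
\]
It follows that $|x|_t\ge|y|_t-|z|_t>(1-\rho/2)\norm{a_i}>0$. Applying~(a) at $q_i$, we get
\[
S^x(q_i)-S^x(t)<\norm{a_i}^2-(1-\rho/2)^2\norm{a_i}^2\le\rho\norm{a_i}^2 .
\]
The cubes $C(\tau_j,2B)$ with $j<i$ have been erased, by~(b). Definition~\ref{def:loc} therefore forces $t\in C(\tau_j,\delta)$ for some $j\ge i$. This object is new. Otherwise $t\notin C(\tau_j,2B)$ by~(b), so $x=x_j=0$ on $C(t,B)$, contradicting $|x|_t>0$. This completes the induction.

After $N$ steps all the cubes $C(\tau_j,2B)$ have been erased. Thus $x=0$ on $C(t,B)$ for every later candidate $t$.
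\end{proof}

For $\beta\ge0$, define
\[
F_L(\beta)=\frac1{(L+h)^d}\int_{C(0,L+h)}\mathbf 1\{p(Y(s))\le\beta\}\,ds .
\]
By stationarity,
\begin{equation}\label{eq:mean}
\E[F_L(\beta)]=\PP[p(Y(0))\le\beta]\le\beta .
\end{equation}
The inequality is the usual validity of a $p$-value: the set $\{u:p(u)\le\beta\}$, if nonempty, is an increasing union of half-lines $[u_n,\infty)$, and each of them contains $Y(0)$ with probability $p(u_n)\le\beta$.

\begin{claim}[False detections occupy volume]\label{cl:volume}
Let $\kappa_L=(1+h/L)^d$. On $E_L$,
\[
V(\beta)\le\kappa_LM_LF_L(\beta)\qquad\text{for all }\beta\ge0 .
\]
\end{claim}
\begin{proof}
The cubes $C(t,h)$, $t\in T$, are disjoint and lie in $C(0,L+h)$. Let $t\in T_\beta$ be a false detection, and let $s\in C(t,h)$. By Claim~\ref{cl:greedy},
\[
S^y(t)=S^z(t)\le\tilde z(t)\le Y(s),
\]
so $p(Y(s))\le p(S^y(t))\le\beta$. Comparing volumes gives $h^dV(\beta)\le(L+h)^dF_L(\beta)$. Finally, $(L+h)^d/h^d\le\kappa_LM_L$.
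\end{proof}

\section{FWER control and power consistency}\label{app:fwer}

\begin{proof}[Proof of Theorem~\ref{thm:fwer}]
By Claim~\ref{cl:noise}, $p(a_L^2/4)\le\alpha/M_L$ for large $L$. By Claim~\ref{cl:greedy}, on $E_L$ the first $N$ candidates then belong to $T_{\bon}$, and there is one for each object. Hence $\mathrm{Power}(\bon)\ge\PP[E_L]\to1$. By Claim~\ref{cl:volume}, Markov's inequality and~\eqref{eq:mean},
\[
\mathrm{FWER}(\bon)\le\PP[E_L^c]+\kappa_LM_L\,\E[F_L(\alpha/M_L)]
\le\PP[E_L^c]+\kappa_L\alpha\longrightarrow\alpha .\qedhere
\]
\end{proof}

\section{FDR control and power consistency}\label{app:fdr}

We use the mean ergodic theorem (\cite{W}; see also \cite[Chapter 10]{K}): if $z$ is a measurable stationary ergodic field on $\R^d$ and $g$ is a bounded measurable functional, then $\ell^{-d}\int_{C(0,\ell)}g(z(\cdot+s))\,ds\to\E[g(z)]$ in $L^1$ as $\ell\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
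As in Appendix~\ref{app:fwer}, on $E_L$ and for large $L$, the set $T_{\bon}$ contains the first $N$ candidates. Since $T_\beta$ increases with $\beta$, this gives $k\ge N$ and $T_{\bh}\supseteq T_{\bon}$. Hence $\mathrm{Power}(\bh)\ge\PP[E_L]\to1$.

Fix an integer $n\ge1$ and put $D_L=\sum_{i=0}^n\big(F_L(i/n)-i/n\big)_+$. By the ergodic theorem and~\eqref{eq:mean}, $F_L(i/n)$ converges in $L^1$ to a constant that is at most $i/n$. Therefore $\E[D_L]\to0$. The function $F_L$ is nondecreasing and at most one, so rounding $\beta$ up to a multiple of $1/n$ gives
\[
F_L(\beta)\le\beta+\frac1n+D_L\qquad\text{for all }\beta\ge0 .
\]
Apply this and Claim~\ref{cl:volume} at $\bh=k\alpha/M_L$. On $E_L$ and for large $L$ we have $\#T_{\bh}\ge k\ge N$, so
\[
\frac{V(\bh)}{\#T_{\bh}}
\le\frac{\kappa_LM_L}{k}\Big(\frac{k\alpha}{M_L}+\frac1n+D_L\Big)
\le\kappa_L\alpha+\frac{\kappa_LM_L}{N}\Big(\frac1n+D_L\Big).
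\]
Outside $E_L$ the proportion of false detections is at most one. By Assumption~3, $M_L/N\to B^d/(Ah^d)$. Taking expectations, we obtain
\[
\limsup_{L\to\infty}\mathrm{FDR}(\bh)\le\alpha+\frac{B^d}{Ah^d\,n}.
\]
Since $n$ is arbitrary, the theorem follows.
\end{proof}

\section{Agreement with the original formulation}\label{app:conv}

Nothing in this appendix is used in the proofs above.

\subsection{Score thresholds}\label{app:thresholds}

In~\cite{E} the noise is Gaussian, the test value is $\PP[Y(0)>u]$, and the reported set is $\{t\in T:S^y(t)\ge u_\beta\}$, where $u_\beta$ is the smallest solution of $\PP[Y(0)>u]=\beta$. For a solution to exist when $0<\beta<1$, some field $X_j=z*\tilde\psi_j$ must have positive variance.

In that case $Y(0)$ has no atoms. This fact goes back to Ylvisaker~\cite{Y}, and we recall the standard argument. Discard the fields of variance zero, which vanish almost surely, and let $X$ be one of the remaining fields $\pm X_j$. Its covariance is continuous. So $\overline{C(0,h)}$ is a finite union of compact sets $K$, each with a point $t_K$ such that $\E[X(t)X(t_K)]>0$ for $t\in K$. On $K$, write $X(t)=c(t)X(t_K)+R(t)$, where $c>0$ and $R$ is independent of $X(t_K)$. Given $R$, the variable $\max_KX$ is a strictly increasing function of $X(t_K)$, so it has no atoms. Now $\sqrt{Y(0)/M}$ is the largest of finitely many such variables, so it has none either.

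The two test values thus coincide and are continuous. Hence $\{u:p(u)\le\beta\}=[u_\beta,\infty)$ for $0<\beta<1$, and the set reported in~\cite{E} is $T_\beta$. Both cutoffs are below one for large $L$, since the disjoint cubes in Claim~\ref{cl:volume} give $k\le\#T\le\kappa_LM_L$. If $k=0$, nothing is reported. Theorems~\ref{thm:fwer} and~\ref{thm:fdr} therefore contain \cite[Theorems 2.2 and 2.3]{E}.

\subsection{Windows at the boundary}\label{app:boundary}

Suppose that no data outside $\overline{C(0,L)}$ may be used. One option is to search only $\overline{C(0,L-B)}$, where the windows are full. This cube contains all centers by Assumption~2, and the proofs are unchanged.

The other option is to pad the data with zeros. This leaves $x$ unchanged, and Claims~\ref{cl:noise} and~\ref{cl:greedy} hold for the padded noise with the same proofs. Claim~\ref{cl:volume} still bounds the number of false detections in $\overline{C(0,L-B)}$, and only $O(L^{d-1})=o(N)$ candidates lie outside that cube. So both power statements and the FDR bound remain true, and the FWER bound holds for detections with full windows.

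For truncated windows the FWER bound can fail, so the full-window convention is needed for Theorem~\ref{thm:fwer}. Take $d=2$, $M=1$, $\delta=2B$, and objects satisfying the assumptions, with centers more than $3B$ from the boundary. Choose a smooth $\psi_1$ with $\int\psi_1=0\ne\int_{s_1<0}\psi_1$. Let $z$ be Gaussian with covariance $\gamma(\varepsilon t)$, where $\gamma$ is a smooth compactly supported covariance with $\gamma(0)=1$. As $\varepsilon\to0$, the variance $v$ of the filtered noise in a full window tends to zero, while its variance $w$ in a half window on the right edge has a positive limit. Fix $\varepsilon$ with $3v\le w$, and let $u=\frac32w\log L$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} gives
\[
p(u)\le e^{-(1+o(1))u/(2v)}\le L^{-9/4+o(1)}\le\alpha/M_L
\]
for large $L$. The edge carries on the order of $L$ independent scores, each exceeding $u$ with probability $L^{-3/4+o(1)}$. So with probability tending to one, some edge point has score above $u$. The candidate that erases it scores at least as much and is within $2B$ of the edge. It is a false detection, and the FWER tends to one.

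\end{appendices}

\end{document}
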